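\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,geometry}
\usepackage[round]{natbib}

\newcommand{\sq}[2]{#1 \,\Yright\, #2}
\newcommand{\dn}[1]{\llbracket #1 \rrbracket}
\newcommand{\Tr}[1]{T\ulcorner #1\urcorner}
\newcommand{\Pres}{\mathsf{P}}
\newcommand{\Anch}{\mathsf{A}}
\newcommand{\Rob}{\mathsf{Q}}
\newcommand{\setset}{\textsc{Set-Set}}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}

\title{Probabilistic consequence and the limits of naive truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines how far the logics of probability preservation can be strengthened before a truth predicate trivializes them. We consider all Tarskian, substitution-invariant \setset\ logics that contain the classically valid arguments with at most one premise and one conclusion, together with one further argument, exchange, which is valid at every probabilistic threshold. In this class, a logic tolerates the naive rules from $\phi$ to $\Tr{\phi}$ and back iff it is contained in one of exactly six maximal logics. Two of these are supervaluationism and subvaluationism, and all six are logics of probability preservation over models in which one world has probability $1/2$ and another $1/4$. For a stronger, uniform version of the truth rules, the maximal logics in the class are exactly the preservation consequence relations of \'Egr\'e and Ripley. The main step is an extension of Tarski's undefinability theorem from one classical model to votes among finitely many, which we obtain from a hat-guessing strategy. We also show that the sixfold classification fails without exchange.
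\end{abstract}

\section{Introduction}

An argument can be called valid when it preserves high probability, rather than truth. For arguments with a single conclusion, the resulting logics were studied by \citet{adams}, \citet{knight} and \citet{paris}. \citet{er} allow sets of conclusions as well as sets of premises (the \setset\ framework), and find a quite different picture. There are continuum many preservation consequence relations, and none contains another. Preservation of certainty gives supervaluationism, and preservation of positive probability gives subvaluationism. All of these relations are Tarskian, all are classical on arguments with one premise and one conclusion, and none is classical logic.

\'Egr\'e and Ripley end by asking which probabilistic relations deserve to be built on, and what they can do for paradoxes such as the lottery and the preface. Someone who gives up classical arguments to accommodate a paradox will want to know whether they have given up more than they had to. To answer that, it is not enough to compare the preservation relations with each other. We have to compare them with all of their strengthenings, whether or not these come from probabilities.

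In this paper we make that comparison, taking the paradoxes of truth as our test. We call a Tarskian, substitution-invariant logic an \emph{exchange logic} if it contains the classically valid arguments with at most one premise and one conclusion, and also the argument
\begin{equation}\tag{Ex}
\sq{p,\ q}{(r\land p)\lor(\neg r\land q),\ (r\land q)\lor(\neg r\land p)}.
\end{equation}
Every preservation relation is an exchange logic, and hence so is every Tarskian, substitution-invariant extension of one. We consider two demands on a truth predicate $T$ added to arithmetic.

The first, \emph{naive truth}, is that $\phi$ and $\Tr{\phi}$ follow from each other. Our main result (Theorem~\ref{thm:six}) is that an exchange logic admits naive truth iff it is contained in one of six logics. These are the logics of preserving probability in
\[
(0,1],\qquad (\tfrac14,1],\qquad [\tfrac12,1],\qquad (\tfrac12,1],\qquad [\tfrac34,1],\qquad \{1\},
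\]
over the models in which one world has probability $1/2$ and another has probability $1/4$. It follows that one can decide whether a finite set of argument schemes, added to the least exchange logic, is compatible with naive truth.

The second demand, \emph{uniform truth}, is that $T$ can be added to or removed from all the components of a truth-functional compound at once. The maximal exchange logics that admit it are exactly the preservation relations (Theorem~\ref{thm:uniform} and Corollary~\ref{cor:uniform}). This characterizes those relations, open and closed thresholds included, without mentioning probability. Within exchange logics, uniform truth also turns out to cost exactly as much as accommodating fair lotteries of every size.

The consistency halves of these results adapt known constructions: the supervaluational fixed points of \citet{kripke}, and averaging along revision sequences as in \citet{leitgeb}. Our contribution is to show that, among exchange logics, there are no other options. The closest limitative results we know hold the logic fixed and vary the principles of truth. \citet{fs} find the nine maximal consistent subsets of a list of twelve principles. \citet{mcgee} shows that there are continuum many maximal consistent sets of T-biconditionals, none recursively axiomatizable. We hold the truth rules fixed and let the argument schemes vary, with no finite list given in advance, and yet only six maximal options remain.

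The difficulty is that the naive rules say very little. They require $\phi$ and $\Tr{\phi}$ to be accepted together, but allow them to hold at quite different worlds. The liar by itself therefore forces only one gap or glut. We show that larger systems of self-referential sentences force acceptance to depend on arbitrarily many worlds. In arithmetical terms, no method of voting among finitely many classical models, provided it separates unanimous truth from unanimous falsity, gives every sentence the same verdict as its truth ascription (Corollary~\ref{cor:tarski}). This part needs neither exchange nor monotonicity of the voting method.

Three caveats are in order. First, we keep transitivity throughout, so the nontransitive symmetric relations of \citet{er} are outside our scope. Second, neither demand on truth amounts to full intersubstitutability, which no exchange logic allows. Third, exchange is a real hypothesis. Without it we obtain only a necessary condition for naive truth, and we show that the list of six is then incomplete.

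We proceed as follows. Section~\ref{sec:models} introduces our models and reduces questions about truth to questions about finite systems. Section~\ref{sec:uniform} treats uniform truth, which is the easier case. The next three sections concern naive truth: Section~\ref{sec:six} presents the six logics, Section~\ref{sec:bounded} rules out boundedly many worlds, and Section~\ref{sec:general} completes the classification. Section~\ref{sec:conclusion} concludes.

\section{Models, logics and truth}\label{sec:models}

\subsection{Language and models}

Our propositional language has countably many atoms and the connectives $\neg$ and $\lor$, with the others defined. An \emph{argument} $\sq{\Gamma}{\Delta}$ has a finite set $\Gamma$ of premises and a finite set $\Delta$ of conclusions. A \emph{denotation} in a set $W$ of worlds assigns a subset $\dn{\phi}$ of $W$ to each sentence, interpreting $\neg$ by complement and $\lor$ by union. A \emph{probabilistic model} consists of a finite nonempty $W$, a denotation in $W$, and a probability function $P$ on $\wp(W)$. We write $P(\phi)$ for $P(\dn{\phi})$. Since arguments are finite, nothing is lost by taking $W$ finite \citep[Fact 4]{er}.

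\begin{defn}[\citealp{er}]
An \emph{upset} is an upward closed $\alpha\subseteq[0,1]$ with $1\in\alpha$ and $0\notin\alpha$. A model is an \emph{$\alpha$-counterexample} to an argument iff every premise and no conclusion has probability in $\alpha$. The \emph{preservation relation} $\Pres_\alpha$ is the set of arguments with no $\alpha$-counterexample.
\end{defn}

\subsection{Exchange logics and acceptance rules}

\begin{defn}
A \emph{regular logic} is a set $L$ of arguments such that:
\begin{itemize}
\item $L$ contains every classically valid argument with at most one premise and at most one conclusion;
\item $L$ is closed under uniform substitution, and under weakening (adding premises or conclusions);
\item $L$ is closed under cut: if it contains $\sq{\Gamma}{\Delta,\phi}$ and $\sq{\phi,\Gamma}{\Delta}$, it contains $\sq{\Gamma}{\Delta}$.
\end{itemize}
An \emph{exchange logic} is a regular logic containing (Ex).
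\end{defn}

Each $\Pres_\alpha$ is plainly regular. It contains (Ex) because the probabilities of the two conclusions sum to $P(p)+P(q)$, so the more probable conclusion is at least as probable as the less probable premise.

An arbitrary regular logic does not come with probabilities, so we need a more general semantics.

\begin{defn}
An \emph{acceptance rule}, or just \emph{rule}, on a finite nonempty set $W$ is a monotone function $f:\wp(W)\to\{0,1\}$ with $f(\emptyset)=0$ and $f(W)=1$. It \emph{accepts} $A$ iff $f(A)=1$, and otherwise \emph{rejects} $A$. It \emph{refutes} an argument iff, for some denotation in $W$, it accepts the denotation of every premise and of no conclusion. An \emph{$L$-rule} is a rule that refutes no member of $L$.
\end{defn}

These are the simple games of voting theory \citep{tz}. For supervaluationism and its relatives as methods of aggregating classical verdicts, see \citet{led}. We will use the following notions.
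\begin{itemize}
\item The \emph{image} of $f$ under a map $\pi:W\to W'$, with $W'$ finite, is the rule $B\mapsto f(\pi^{-1}B)$. (Images are the minors of \citealp{pippenger}.) An image of an $L$-rule is an $L$-rule, since denotations can be pulled back along $\pi$.
\item A set $A$ is a \emph{glut} if $A$ and $W\setminus A$ are both accepted, and a \emph{gap} if both are rejected.
\item A world $w$ is \emph{essential} if $f(A)\neq f(A\cup\{w\})$ for some $A$. If $E$ is the set of essential worlds, then $f(A)=f(A\cap E)$ for all $A$. This applies to nonmonotone functions too.
\item The \emph{dual} of $f$ is $f^\star(A)=1-f(W\setminus A)$. Duality commutes with images, preserves essential worlds, and interchanges gaps and gluts.
\end{itemize}

Say that a rule \emph{obeys exchange} if it does not refute (Ex). The next fact identifies this with the condition known in voting theory as 2-trade robustness.

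\begin{fact}\label{fact:ex}
A rule obeys exchange iff there are no accepted sets $A,B$ and rejected sets $C,D$ with $A\cup B=C\cup D$ and $A\cap B=C\cap D$. If $f$ obeys exchange, so does $f^\star$.
\end{fact}

\begin{proof}
The conclusions of (Ex) always have the same union and intersection as its premises. Conversely, given such sets, let $p$ denote $A$, let $q$ denote $B$, and let $r$ denote the set of worlds on which $A$ and $C$ agree. The conclusions then denote $C$ and $D$. For the last claim, take complements.
\end{proof}

\subsection{Adding truth: reduction to finite systems}

We now apply a logic to the sentences of first-order arithmetic with an extra unary predicate $T$. Let $\Rob$ be Robinson arithmetic, formulated in classical logic in this language.

\begin{defn}\label{def:truth}
Given a regular logic $L$, let $L^T$ be the closure under weakening and cut of the following arguments:
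\begin{enumerate}
\item[(i)] all results of substituting sentences for atoms in members of $L$;
\item[(ii)] $\sq{\phi}{\psi}$, whenever $\Rob$ proves $\phi\supset\psi$;
\item[(iii)] $\sq{\phi}{\Tr{\phi}}$ and its converse, for every sentence $\phi$.
\end{enumerate}
We say that $L$ \emph{admits naive truth} iff $L^T$ is nontrivial, that is, does not contain $\sq{\emptyset}{\emptyset}$. It \emph{admits uniform truth} iff the same holds when (iii) is replaced by
\[
\sq{\chi(\phi_1,\dots,\phi_n)}{\chi(\Tr{\phi_1},\dots,\Tr{\phi_n})}
\]
and its converse, for all sentences $\phi_i$ and all propositional $\chi$ whose atoms are among $p_1,\dots,p_n$.
\end{defn}

It matters that the replacement in uniform truth is simultaneous. If $\lambda$ is a liar sentence, replacing just one occurrence turns the tautology $\lambda\leftrightarrow\lambda$ into $\Tr{\lambda}\leftrightarrow\lambda$, which $\Rob$ refutes.

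Both notions have purely finite descriptions. For a finite set $I$ of \emph{positions}, write $2^I$ for the set of functions $I\to\{0,1\}$, and $[i]$ for $\{w\in2^I\mid w(i)=1\}$.

\begin{defn}
A \emph{reference system} is a map $\theta:2^I\to2^I$, with $I$ finite and nonempty. A rule $f$ on $2^I$ \emph{solves} $\theta$ iff $f([i])=f(\theta^{-1}[i])$ for all $i\in I$. It is \emph{invariant} under $\theta$ iff $f(A)=f(\theta^{-1}A)$ for all $A\subseteq2^I$.
\end{defn}

Think of the positions as sentences, of $w$ as a hypothesis about which of them fall under $T$, and of $\theta(w)$ as their classical values on that hypothesis.

\begin{fact}\label{fact:reduction}
A regular logic $L$ admits naive truth iff every reference system is solved by some $L$-rule. It admits uniform truth iff every reference system has an invariant $L$-rule.
\end{fact}

\begin{proof}
Left to right: suppose $L^T$ is nontrivial. Enumerate the sentences. Starting from $\sq{\emptyset}{\emptyset}$, add each in turn as a premise or as a conclusion so that the argument stays outside $L^T$; cut makes this possible. Let $F$ be the set of sentences added as premises. By weakening, any member of $L^T$ with all its premises in $F$ has a conclusion in $F$.

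Let $\theta$ be a reference system with $I=\{1,\dots,n\}$. For $A\subseteq2^I$, choose a formula $\chi_A(p_1,\dots,p_n)$ true at exactly the members of $A$. The simultaneous diagonal lemma gives sentences $\lambda_1,\dots,\lambda_n$ such that, writing $\tau_A$ for $\chi_A(\Tr{\lambda_1},\dots,\Tr{\lambda_n})$,
\begin{equation}\label{eq:diag}
\Rob\vdash\lambda_i\leftrightarrow\tau_{\theta^{-1}[i]}\qquad(i\in I).
\end{equation}
Put $f(A)=1$ iff $\tau_A\in F$. By (i) and regularity, $f$ is a rule. Given a denotation in $2^I$, substituting $\tau_{\dn{p}}$ for each atom $p$ turns each $\phi$ into a sentence tautologically equivalent to $\tau_{\dn{\phi}}$. So by (i) and (ii), $f$ is an $L$-rule. Finally,
\[
f([i])=1\iff\Tr{\lambda_i}\in F\iff\lambda_i\in F\iff f(\theta^{-1}[i])=1.
\]
In the uniform case we get invariance in the same way, since $\chi_A(\lambda_1,\dots,\lambda_n)$ is equivalent in $\Rob$ to $\tau_{\theta^{-1}A}$.

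Right to left: a derivation of $\sq{\emptyset}{\emptyset}$ would use the truth rules only for members of a finite nonempty list of distinct sentences $\phi_i$, $i\in I$. For $w\in2^I$, expand the standard model of arithmetic by letting $T$ hold of just the codes of those $\phi_i$ with $w(i)=1$. Let $|\phi|$ be the set of $w$ whose expansion satisfies $\phi$, and put $\theta(w)(i)=1$ iff $w\in|\phi_i|$. Then $|\Tr{\phi_i}|=[i]$ and $|\phi_i|=\theta^{-1}[i]$.

Take an $L$-rule $f$ that solves $\theta$, or in the uniform case is invariant under it, and let $F=\{\phi\mid f(|\phi|)=1\}$. Each initial argument of the derivation has a premise outside $F$ or a conclusion inside $F$. Weakening and cut preserve this property, and $\sq{\emptyset}{\emptyset}$ lacks it.
\end{proof}

The proof shows that the choice of $\Rob$ is immaterial. We could put in (ii) every implication true in all expansions of the standard model.

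\section{Uniform truth}\label{sec:uniform}

Call a rule \emph{symmetric} if whether it accepts a set depends only on the size of the set. A symmetric rule on $n$ worlds represents an impartial attitude to a lottery with $n$ tickets. In this section we show that, given exchange, uniform truth and such lotteries both lead exactly to probability preservation. We need one preliminary.

\begin{fact}\label{fact:rational}
An argument with an $\alpha$-counterexample has one in which all probabilities are rational.
\end{fact}

\begin{proof}
Let $P$ give a counterexample to $\sq{\Gamma}{\Delta}$, and keep its worlds and denotation. Unless $\alpha=[x,1]$ with $x$ irrational, there is a rational $b\in\alpha$ with $P(\gamma)\geq b$ for all $\gamma\in\Gamma$. Minimize $t\geq0$ over probability functions $P'$ with $P'(\gamma)\geq b$ for $\gamma\in\Gamma$ and $P'(\delta)\leq t$ for $\delta\in\Delta$. This linear program has rational data, so it has a rational optimal solution, and comparison with $P$ shows that the optimal $t$ is outside $\alpha$. In the remaining case, fix a rational $t\in[0,x)$ with $P(\delta)\leq t$ for all $\delta\in\Delta$, and maximize $b\leq1$ instead.
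\end{proof}

\begin{theorem}\label{thm:uniform}
For any exchange logic $L$, the following are equivalent:
\begin{enumerate}
\item[(a)] $L$ admits uniform truth;
\item[(b)] for every $n\geq1$ there is a symmetric $L$-rule on $n$ worlds;
\item[(c)] $L\subseteq\Pres_\alpha$ for some upset $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
From (a) to (b): choose a surjection $d:2^I\to\mathbb{Z}/n$ and a reference system $\theta$ with $d(\theta(w))=d(w)+1$ for all $w$. Fact~\ref{fact:reduction} gives an invariant $L$-rule, and its image $g$ under $d$ is invariant under rotation.

Fix distinct $i,j\in\mathbb{Z}/n$, and let $A,B$ range over sets containing neither. By Fact~\ref{fact:ex} we cannot have both $g(A\cup\{i\})>g(A\cup\{j\})$ and $g(B\cup\{j\})>g(B\cup\{i\})$. So we may suppose that $g(A\cup\{i\})\geq g(A\cup\{j\})$ for all $A$. By rotation, $i$ and $j$ belong to equally many accepted sets, so equality holds throughout. Thus $g$ is invariant under all transpositions, and is symmetric.

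From (b) to (c): for each $N$ choose a symmetric $L$-rule on $N!$ worlds, and let $k_N$ be the least size it accepts. Fix a nonprincipal ultrafilter on the positive integers. Call a rational $r\in[0,1]$ \emph{high} if $\{N\mid k_N\leq rN!\}$ belongs to the ultrafilter. Then $1$ is high, $0$ is not, and any rational above a high one is high. Let $\alpha$ be the upward closure of the high rationals in $[0,1]$. Its rational members are exactly the high ones.

Suppose an argument is not in $\Pres_\alpha$, and take a rational counterexample $P$ on $W$. Choose $N$ so that, for each of the finitely many $A\subseteq W$, the number $P(A)N!$ is an integer, and is at least $k_N$ iff $P(A)\in\alpha$. Map the $N!$ worlds to $W$, sending $P(\{w\})N!$ of them to $w$. The image of the symmetric rule accepts $A$ iff $P(A)\in\alpha$. This $L$-rule refutes the argument, which is therefore not in $L$.

From (c) to (a): any reference system $\theta$ has a cycle. The uniform distribution $P$ on that cycle satisfies $P(\theta^{-1}A)=P(A)$. So the rule that accepts $A$ iff $P(A)\in\alpha$ is an invariant $L$-rule.
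\end{proof}

\begin{corollary}\label{cor:uniform}
The maximal exchange logics admitting uniform truth are exactly the preservation relations.
\end{corollary}

\begin{proof}
It suffices that $\Pres_\alpha\subseteq\Pres_\beta$ implies $\Pres_\alpha=\Pres_\beta$. This is the incomparability result of \citet{er}, and we recall their test arguments. For $0<a<n$, take $n$ consistent, exclusive and exhaustive sentences, and let $\Sigma$ consist of the disjunctions of $a$ of them. The mean probability of the members of $\Sigma$ is always $a/n$, and in some model they all have that probability. Hence $\sq{\emptyset}{\Sigma}$ is in $\Pres_\alpha$ iff $a/n\in\alpha$, and $\sq{\Sigma}{\emptyset}$ is in $\Pres_\alpha$ iff $a/n\notin\alpha$. So the inclusion forces $\alpha$ and $\beta$ to have the same rational members, and Fact~\ref{fact:rational} applies.
\end{proof}

The step from rotation to symmetry has a precedent in constraint satisfaction. \citet[Lemma 3.4]{bgs}, extending work of Barto, obtain symmetric images of infinitely many sizes with no exchange assumption. Exchange gives us every size, which is what lets us choose between the open and the closed upset at a rational threshold.

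\section{Naive truth: six consequence relations}\label{sec:six}

Since naive truth asks for less than uniform truth, we may hope to keep more of classical logic. We can do so by restricting the probabilistic models.

\subsection{Definition}

\begin{defn}
A probabilistic model is \emph{anchored} if it has a world $u$ of probability $1/2$ and a world $v$ of probability $1/4$. We write $\Anch_\alpha$ for the set of arguments with no anchored $\alpha$-counterexample.
\end{defn}

Each $\Anch_\alpha$ is an exchange logic containing $\Pres_\alpha$. In an anchored model, discard the worlds of probability $0$ and let $Y$ be the nonempty set of remaining worlds other than $u$ and $v$. For the following six upsets, which we call \emph{critical}, it does not matter how probability is distributed within $Y$:
\[
\begin{array}{c|l}
\alpha & P(A)\in\alpha\text{ iff}\\ \hline
\{1\} & u\in A\text{ and }v\in A\text{ and }Y\subseteq A\\
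{[3/4,1]} & u\in A\text{ and }(v\in A\text{ or }Y\subseteq A)\\
(1/2,1] & u\in A\text{ and }(v\in A\text{ or }Y\cap A\neq\emptyset)\\ \hline
{[1/2,1]} & u\in A\text{ or }(v\in A\text{ and }Y\subseteq A)\\
(1/4,1] & u\in A\text{ or }(v\in A\text{ and }Y\cap A\neq\emptyset)\\
(0,1] & u\in A\text{ or }v\in A\text{ or }Y\cap A\neq\emptyset
\end{array}
\]
Write $f_{\alpha,m}$ for the displayed rule when $|Y|=m$. Duality turns the table upside down. Merging two members of $Y$ shows that $f_{\alpha,m}$ is an image of $f_{\alpha,m+1}$, and so we have:

\begin{fact}\label{fact:chain}
For critical $\alpha$, a logic $L$ is contained in $\Anch_\alpha$ iff $f_{\alpha,m}$ is an $L$-rule for infinitely many $m$.
\end{fact}

\subsection{Fixed points}

The next proof is the fixed-point construction of \citet{kripke}, with two worlds held still.

\begin{fact}\label{fact:kripke}
For each critical $\alpha$, the logic $\Anch_\alpha$ admits naive truth.
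\end{fact}

\begin{proof}
Let $\theta$ be a reference system, and identify $2^I$ with $\wp(I)$. Send $u$ to $I$ if its clause in the table is followed by `and', and to $\emptyset$ if it is followed by `or'. Do the same for $v$. For $X\subseteq I$, let $Y_X$ consist of the supersets of $X$ if the last clause is $Y\subseteq A$, and of the subsets of $X$ otherwise. Take $m=|Y_X|$, send $Y$ bijectively to $Y_X$, and let $f_X$ be the resulting image of $f_{\alpha,m}$.

By the choice made for $u$ and $v$, the last clause decides $f_X([i])$. Hence $f_X([i])=1$ iff $i\in X$. Also, for fixed $A$, the value $f_X(A)$ does not decrease as $X$ grows. So the map $X\mapsto\{i\mid f_X(\theta^{-1}[i])=1\}$ is monotone, and has a fixed point $X$. Then $f_X$ solves $\theta$, and Fact~\ref{fact:reduction} applies.
\end{proof}

\subsection{Containment relations}

\begin{fact}\label{fact:incomparable}
The six logics $\Anch_\alpha$ with $\alpha$ critical are pairwise incomparable.
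\end{fact}

\begin{proof}
The top three in the table contain $\sq{p,\neg p}{\emptyset}$ but not $\sq{\emptyset}{p,\neg p}$, and the bottom three do the reverse. By duality it remains to compare the bottom three. In the counterexamples below, $Y=\{y_1,y_2\}$.
\begin{itemize}
\item $\sq{p\lor q\lor r}{p\lor q,\ p\lor r,\ q\lor r}$ holds for $(0,1]$ and $(1/4,1]$, where every accepted set has an accepted subset of size at most two. It fails for $[1/2,1]$ when $p,q,r$ denote $\{v\},\{y_1\},\{y_2\}$.
\item $\sq{p,\ \neg p\land q,\ \neg p\land\neg q}{\emptyset}$ holds for $(1/4,1]$ and $[1/2,1]$, where every accepted set contains $u$ or $v$. It fails for $(0,1]$.
\item $\sq{p\lor q}{p,q}$ holds for $(0,1]$. It fails for $(1/4,1]$ when $p,q$ denote $\{v\},Y$.
\item $\sq{p,q,r}{p\land q,\ p\land r,\ q\land r}$ holds for $[1/2,1]$, since among three accepted sets two contain $u$ or two include $\{v\}\cup Y$. It fails for $(1/4,1]$ when $p,q,r$ denote $\{u\},\{v,y_1\},\{v,y_2\}$.\qedhere
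\end{itemize}
\end{proof}

At the extreme upsets anchoring makes no difference, so $\Anch_{\{1\}}$ and $\Anch_{(0,1]}$ are supervaluationism and subvaluationism. The other four logics are not of the form $\Pres_\beta$. For $(1/4,1]$ and $[1/2,1]$, any glut separates $u$ from $v$, so these logics contain both
\[
\sq{p,\ \neg p,\ q,\ \neg q,\ p\leftrightarrow q,\ \neg(p\leftrightarrow q)}{\emptyset}
\qquad\text{and}\qquad\sq{\emptyset}{p,\neg p}.
\]
Two independent fair coins give a $\beta$-counterexample to the first if $1/2\in\beta$, and to the second otherwise. The remaining two cases are dual.

\section{Naive truth: the bounded case}\label{sec:bounded}

The solutions in Fact~\ref{fact:kripke} can use more and more worlds as the reference system grows. We now show that this is unavoidable.

The obstacle is as follows. We would like a sentence to be accepted just when its truth ascription is rejected. But the value of a sentence at a world depends only on the extension of $T$ at that world, while acceptance depends on all the worlds. Our plan is to have the worlds guess at one another. One correct guess will be enough for a paradox.

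\subsection{A guessing game}

Let $K$ be a finite nonempty set of \emph{players}. An \emph{array} on a set $I$ of positions is a family $w=(w_j)_{j\in K}$ of \emph{rows} $w_j\in2^I$. Its \emph{column} at $i$ is $(w_j(i))_{j\in K}$.

\begin{defn}
A \emph{guessing scheme} for $K$ consists of a finite set $I$ and, for each $i\in I$, an \emph{owner} $o(i)\in K$ and a function $G_i:2^I\to2^K$. The guess at $i$ is \emph{correct} for an array $w$ iff $G_i(w_{o(i)})$ is the column of $w$ at $i$. The scheme is \emph{winning} iff for every array some guess is correct.
\end{defn}

So each player sees only her own row, and must guess whole columns. We borrow an idea from the strategy of \citet{butler} for hat guessing on complete bipartite graphs: if very many guesses are all wrong, then few possibilities remain, and these can be tried one by one. The additional difficulty here is that the relevant information is divided among several players, who cannot pool it. We recover it one row at a time.

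\begin{lemma}\label{lem:guess}
Every finite nonempty set of players has a winning guessing scheme.
\end{lemma}

\begin{proof}
We use induction on $k=|K|$. A lone player needs one position, at which she reports her own entry. Let $k\geq2$. For each nonempty $R\subsetneq K$, fix a winning scheme for $R$, with positions $J_R$. Let $C_R=2^{(K\setminus R)\times J_R}$ be the set of ways the other players' entries on $J_R$ could be filled in. Put
\[
c=\max_R|C_R|,\qquad N=(kc)^{k-1}.
\]

We build $I_0\subseteq\dots\subseteq I_{k-1}$, starting from $I_0=\{1,\dots,N\}$. The guesses at $I_0$ will be specified last. Given $I_t$, consider each nonempty $R\subsetneq K$ and each family $z=(z_j)_{j\in R}$ of functions $z_j:2^{I_t}\to C_R$. For each such pair add a fresh copy of $J_R$, called the \emph{test} $(R,z)$, with the same owners as $J_R$. This gives $I_{t+1}$.

At a position of this test, the owner $j$ guesses the entries of the players in $R$ by applying the scheme for $R$ to her row on the test. She guesses the other entries by reading them off $z_j(w_j|I_t)$. Her guess thus depends only on $w_j|I_{t+1}$. Since the scheme for $R$ is winning, we have:
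\begin{itemize}
\item[($*$)] if, for every $j\in R$, the value $z_j(w_j|I_t)$ gives the actual entries of $K\setminus R$ on the test $(R,z)$, then some guess in that test is correct.
\end{itemize}
Call an array on $I_t$ \emph{quiet} if all guesses at positions in $I_t\setminus I_0$ are incorrect. A quiet array on $I_{t+1}$ restricts to a quiet array on $I_t$.

\medskip\noindent\emph{Claim 1.} Let $t<k-1$ and $\emptyset\neq S\subsetneq K$, and fix rows on $I_{t+1}$ for the players in $S$. There is a list of at most $kc$ pairs $(j,x)$, with $j\notin S$ and $x\in2^{I_t}$, such that every quiet array $w$ on $I_{t+1}$ with the fixed rows has $w_j|I_t=x$ for some pair on the list.

\smallskip
Let $R=K\setminus S$. Among the quiet arrays with the fixed rows, take a maximal family $\mathcal D$ in which any two distinct members $w,w'$ satisfy $w_j|I_t\neq w'_j|I_t$ for \emph{every} $j\in R$. Suppose $|\mathcal D|\geq|C_R|$. Choose distinct members $w^e$, one for each $e\in C_R$. For each $j\in R$ we can then choose $z_j$ so that $z_j(w^e_j|I_t)=e$ for all $e$. Let $e^*\in C_R$ give the entries of the fixed rows on the test $(R,z)$. By ($*$), the array $w^{e^*}$ is not quiet, a contradiction. So $|\mathcal D|<c$. By maximality, the pairs $(j,w_j|I_t)$ with $w\in\mathcal D$ and $j\in R$ form the required list.

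\medskip\noindent\emph{Claim 2.} Let $t\leq k-1$ and $|S|\geq k-t$, and fix rows on $I_t$ for the players in $S$. The quiet arrays on $I_t$ with these rows have at most $(kc)^t$ different restrictions to $I_0$.

\smallskip
This is trivial if $S=K$, which covers $t=0$. For the step from $t$ to $t+1$ with $S\neq K$, apply Claim 1. Each of its at most $kc$ pairs fixes one more row on $I_t$, and so by induction leaves at most $(kc)^t$ restrictions to $I_0$.

\medskip
Now let $I=I_{k-1}$, and give all the positions in $I_0$ to one player. By Claim 2, the quiet arrays that agree with her row have at most $N$ restrictions to $I_0$. She lists them in a fixed order, and at position $i\in I_0$ she guesses column $i$ of the $i$th item, guessing arbitrarily if there is no such item. If the actual array is not quiet, some guess outside $I_0$ is correct. If it is quiet, its restriction is the $i$th item for some $i$, and the guess at $i$ is correct.
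\end{proof}

\subsection{Tarski's theorem for finitely many models}

We first turn guesses into paradoxes on the assumption that each world can be given its own instructions.

\begin{lemma}\label{lem:named}
Let $K$ be finite and let $h:\wp(K)\to\{0,1\}$ be nonconstant. There are a finite set $B$ and maps $\theta_j:2^B\to2^B$, for $j\in K$, such that for every array $w$ on $B$ there is an $i\in B$ with
\[
h(\{j\mid w_j(i)=1\})\neq h(\{j\mid\theta_j(w_j)(i)=1\}).
\]
\end{lemma}

\begin{proof}
Let $E\neq\emptyset$ be the set of essential members of $K$. For each $e\in E$ fix $D_e\subseteq K\setminus\{e\}$ with $h(D_e)\neq h(D_e\cup\{e\})$. Take a winning scheme for $E$, with positions $B$.

Let $i\in B$ have owner $e$. For $j\neq e$, put $\theta_j(w_j)(i)=1$ iff $j\in D_e$. The bit $\theta_e(w_e)(i)$ now controls the right side of the displayed inequality. Read the guess $G_i(w_e)$ as a subset $H$ of $E$, and choose that bit so that the right side is $1-h(H)$. This choice depends only on $w_e$. At a position where the guess is correct, the left side is $h(H)$.
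\end{proof}

A reference system has to give the same instructions to every world. We get around this by letting a world's values at earlier positions serve as its name.

\begin{theorem}\label{thm:bounded}
For every $k\geq1$ there is a reference system $\theta:2^I\to2^I$ with the following property. Whenever $|J|\leq k$, the function $g:\wp(J)\to\{0,1\}$ satisfies $g(\emptyset)\neq g(J)$, and $w_j\in2^I$ for $j\in J$, there is an $i\in I$ with
\[
g(\{j\mid w_j(i)=1\})\neq g(\{j\mid\theta(w_j)(i)=1\}).
\]
\end{theorem}

\begin{proof}
We build sets of positions $\emptyset=H_0\subseteq\dots\subseteq H_k=I$. Given $H_t$, consider each nonempty $K\subseteq2^{H_t}$ with $|K|\leq k$ and each nonconstant $h:\wp(K)\to\{0,1\}$. For each such pair add a fresh copy $B(K,h)$ of the set from Lemma~\ref{lem:named}, with its maps $\theta_x$ for $x\in K$. This gives $H_{t+1}$. On the block $B=B(K,h)$, let $\theta(w)$ be $\theta_x(w|B)$ if $x=w|H_t$ belongs to $K$, and constantly $0$ otherwise.

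Now let $J$, $g$ and the $w_j$ be given, and put $K_t=\{w_j|H_t\mid j\in J\}$. Since
\[
1=|K_0|\leq|K_1|\leq\dots\leq|K_k|\leq k,
\]
there is a $t<k$ with $|K_t|=|K_{t+1}|$. Any two of the $w_j$ that agree on $H_t$ then agree on $H_{t+1}$. For $A\subseteq K_t$, put $h(A)=g(\{j\mid w_j|H_t\in A\})$. This function is nonconstant because $g(\emptyset)\neq g(J)$. Each $x\in K_t$ determines a row on $B(K_t,h)$, namely the common restriction of the $w_j$ that extend $x$. Lemma~\ref{lem:named}, applied to these rows, gives the required $i$.
\end{proof}

\begin{corollary}\label{cor:tarski}
Let $(M_j)_{j\in J}$ be finitely many classical models of $\Rob$, with arbitrary interpretations of $T$, and let $g:\wp(J)\to\{0,1\}$ satisfy $g(\emptyset)\neq g(J)$. Then there is a sentence $\lambda$ with
\[
g(\{j\mid M_j\models\Tr{\lambda}\})\neq g(\{j\mid M_j\models\lambda\}).
\]
Moreover, $\lambda$ can be taken from a finite list that depends only on $|J|$.
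\end{corollary}

\begin{proof}
Take $\theta$ from Theorem~\ref{thm:bounded} with $k=|J|$, and sentences $\lambda_i$ as in (\ref{eq:diag}). If $w_j(i)$ is the value of $\Tr{\lambda_i}$ in $M_j$, then $\theta(w_j)(i)$ is the value of $\lambda_i$ in $M_j$.
\end{proof}

With one model, this is Tarski's theorem.

\section{Naive truth: general case}\label{sec:general}

Naive truth, then, requires rules with many essential worlds. Such rules can be very complicated, but we only need to understand their images.

\subsection{Rules with many essential worlds}

Besides our six families of rules, a seventh appears. For $|Y|=m\geq2$, the \emph{apex rule} $a_m$ on $\{u\}\cup Y$ accepts $A$ iff either $Y\subseteq A$, or $u\in A$ and $A$ meets $Y$. It is self-dual, and it is an image of $a_{m+1}$.

\begin{lemma}\label{lem:seven}
For every $m\geq2$ there is a $k$ such that any rule with more than $k$ essential worlds has as an image either $a_m$ or some $f_{\alpha,m}$ with $\alpha$ critical.
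\end{lemma}

\begin{proof}
Put $s=m+2$, $r=2sm$ and $k=r^{r+1}$, and let $f$ be a rule on $W$ with more than $k$ essential worlds. We begin with a familiar branching argument (compare \citealp{el}). Suppose that all minimal accepted sets of $f$ and of $f^\star$ have fewer than $r$ members. For each $B$ rejected by $f$, fix a minimal $f^\star$-accepted set $D(B)\subseteq W\setminus B$. Every set accepted by $f$ meets $D(B)$. So each minimal accepted set of $f$ can be built from $\emptyset$ by adding, as long as the current set $B$ is rejected, a member of $D(B)$. This takes fewer than $r$ steps with fewer than $r$ choices each, so there are at most $r^r$ such sets. Every essential world lies in one of them, contradicting our assumption on $f$.

Since the seven rules are closed under duality, we may therefore suppose that $f$ has a minimal accepted set $A$ with $|A|\geq r$. Let $X=W\setminus A$, and put $h(B)=f(X\cup B)$ for $B\subseteq A$. In checking the cases below, recall that $f$ accepts no proper subset of $A$.

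\emph{Case 1: $h(\emptyset)=1$.} Send $X$ to $u$, and send $A$ onto $\{v\}\cup Y$. The image is $f_{[1/2,1],m}$.

Otherwise $h$ is a rule on $A$. Choose $2s$ disjoint subsets of $A$, each of size $m$.

\emph{Case 2: one of these sets, $B$, has $h(B)=0$ and $h(A\setminus B)=1$.} Send $A\setminus B$ to $u$, send $X$ to $v$, and send $B$ onto $Y$. The image is $f_{[3/4,1],m}$.

Otherwise each of the $2s$ sets is accepted by $h$ or by $h^\star$, so $s$ of them are accepted by the same one. Enlarge these to a partition $B_1,\dots,B_s$ of $A$.

\emph{Case 3: $h$ accepts every $B_i$.} Send $X$ to $u$, and send each $B_i$ to a single member of $Y$, using all the members. The image is $a_m$.

\emph{Case 4: $h^\star$ accepts every $B_i$.} Then $f$ rejects every $W\setminus B_i$. Send $X\cup B_1$ to $u$, send $B_2$ to $v$, and send the other $m$ blocks to the $m$ members of $Y$. The image is $f_{\{1\},m}$.
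\end{proof}

Exchange lets us dispose of the seventh family.

\begin{lemma}\label{lem:apex}
Suppose $f$ obeys exchange, has a gap or a glut, and has $a_{2m+2}$ as an image. Then it has $f_{[1/2,1],m}$ or $f_{(1/2,1],m}$ as an image.
\end{lemma}

\begin{proof}
By duality we may suppose that $f$ has a glut, and so has disjoint minimal accepted sets $S$ and $S'$. Let $U,Y_1,\dots,Y_{2m+2}$ be the preimages of $u$ and of the members of $Y$. For each $i$, the sets $U$ and $\bigcup_{j\neq i}Y_j$ are both rejected, and they partition $W\setminus Y_i$. If $S\cup S'$ missed $Y_i$, then $S$ and $(W\setminus Y_i)\setminus S$ would be accepted sets partitioning the same set, contrary to Fact~\ref{fact:ex}.

So $S\cup S'$ meets every $Y_i$, and one of the two sets, say $S$, has at least $m+1$ members. Its complement includes $S'$ and so is accepted. Sending $W\setminus S$ to $u$ and $S$ onto $\{v\}\cup Y$ gives $f_{[1/2,1],m}$.
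\end{proof}

\subsection{Counting maximal logics}

We can now put the pieces together.

\begin{theorem}\label{thm:six}
For any exchange logic $L$, the following are equivalent:
\begin{enumerate}
\item[(a)] $L$ admits naive truth;
\item[(b)] for every $k$, some $L$-rule has a gap or a glut and has more than $k$ essential worlds;
\item[(c)] $L\subseteq\Anch_\alpha$ for one of the six critical upsets $\alpha$.
\end{enumerate}
Consequently there are exactly six maximal exchange logics admitting naive truth.
\end{theorem}

\begin{proof}
From (a) to (b): take $\theta:2^I\to2^I$ from Theorem~\ref{thm:bounded}, and add a liar. That is, add a position $\ell$, and let $\theta'(w)$ be $\theta(w|I)$ on $I$ and $1-w(\ell)$ at $\ell$. By Fact~\ref{fact:reduction}, some $L$-rule $f$ solves $\theta'$. It gives $[\ell]$ and its complement the same value, so it has a gap or a glut. Let $J$ be its set of essential worlds, and let $g$ be the restriction of $f$ to $\wp(J)$. Then $g(\emptyset)=0$ and $g(J)=1$. If $|J|\leq k$, then Theorem~\ref{thm:bounded}, applied to the rows $w|I$ for $w\in J$, gives an $i\in I$ with $f([i])\neq f(\theta'^{-1}[i])$. So $|J|>k$.

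From (b) to (c): given $m$, apply Lemma~\ref{lem:seven} with $2m+2$ in place of $m$ to a rule supplied by (b). If the image is an apex rule, apply Lemma~\ref{lem:apex}. Either way, $f_{\alpha,m}$ is an $L$-rule for some critical $\alpha$. One $\alpha$ must occur for infinitely many $m$, and Fact~\ref{fact:chain} gives (c).

That (c) implies (a) follows from Fact~\ref{fact:kripke}, and the count follows from Fact~\ref{fact:incomparable}.
\end{proof}

Call a set of arguments \emph{safe} if the least exchange logic containing it admits naive truth.

\begin{corollary}
It is decidable whether a finite set of arguments is safe. An arbitrary set of arguments is safe iff each of its subsets with at most six members is safe.
\end{corollary}

\begin{proof}
A set is safe iff it is contained in one of the six logics. Each of these is decidable: if $f_{\alpha,m}$ refutes an argument with $n$ atoms, then merging the members of $Y$ that agree on those atoms gives a refutation with $m\leq2^n$. If a set is unsafe, choose for each of the six logics a member of the set outside it. These members form an unsafe subset.
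\end{proof}

\subsection{The role of exchange}

In proving Theorem~\ref{thm:six} we used exchange only in Lemma~\ref{lem:apex}. Omitting that step gives a necessary condition for all regular logics.

\begin{corollary}\label{cor:seven}
Any regular logic that admits naive truth is contained in one of the six logics, or in the set of arguments refuted by no apex rule.
\end{corollary}

The apex rules are probabilistic too. Give $u$ probability $\frac{m-1}{2m-1}$ and each member of $Y$ probability $\frac1{2m-1}$, and take $\alpha=(1/2,1]$. So even without exchange, a regular logic that admits naive truth must be sound for one of seven families of threshold rules. But the seventh logic contains both $\sq{p,\neg p}{\emptyset}$ and $\sq{\emptyset}{p,\neg p}$, and so cannot itself handle the liar. One might hope that it could simply be dropped from the list. It cannot.

\begin{fact}
Some regular logic admits naive truth and is contained in none of the six logics.
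\end{fact}

\begin{proof}
Let $g$ be any self-dual rule, on a set $Z$ disjoint from $\{1,2,3,4\}$. For $A\subseteq\{1,2,3,4\}\cup Z$, call $A\cap\{1,2,3,4\}$ the \emph{trace} of $A$. Accept $A$ if its trace includes $\{1,2\}$ or $\{3,4\}$, reject it if its trace has at most one member, and otherwise accept it iff $g(A\cap Z)=1$. Let $L$ be the regular logic consisting of the arguments refuted by no rule of this form.

These rules have no gaps, and their gluts are the sets with trace $\{1,2\}$ or $\{3,4\}$. So $L$ contains:
\begin{itemize}
\item $\sq{\emptyset}{p,\neg p}$, which the top three logics in the table lack;
\item $\sq{p,\ \neg p\land q,\ \neg p\land\neg q}{\emptyset}$, which $\Anch_{(0,1]}$ lacks;
\item $\sq{p\lor q\lor r,\ \neg(p\lor q\lor r)}{p\lor q,\ p\lor r,\ q\lor r}$, which $f_{[1/2,1],2}$ refutes when $p,q,r$ denote $\{v\},\{y_1\},\{y_2\}$;
\item $\sq{p,\neg p,q,\neg q}{p\land q,\ p\land\neg q}$, which $f_{(1/4,1],2}$ refutes when $p,q$ denote $\{v,y_1\},\{v,y_2\}$.
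\end{itemize}

It remains to solve an arbitrary $\theta:2^I\to2^I$. Call the sets $[j]$ and their complements \emph{literals}. There is a probability function $\mu$ on $2^I$ that gives probability $1/2$ to the literals and to no other set. Indeed, the strictly positive functions form a nonempty open subset of the affine space defined by $\mu(2^I)=1$ and $\mu([j])=1/2$ for all $j$. If $\mu(A)=1/2$ throughout this space, the indicator of $A$ is a nonconstant affine function of the coordinates, and so $A$ is a literal. We thus need only avoid finitely many proper affine subspaces.

If $\theta^{-1}[i]$ is $[j]$ or its complement, call $j$ the \emph{successor} of $i$. Call $i$ \emph{endless} if its chain of successors never stops. Take $Z=2^I$, and for $z\in Z$ let $g_z$ accept $A$ iff either $\mu(A)>1/2$, or $\mu(A)=1/2$ and $z\in A$. This rule is self-dual. Form the $L$-rule built from $g_z$. Let $f_z$ be its image under the map to $2^I$ that is the identity on $Z$ and gives the preimage of $[i]$ the trace $\{1,2\}$ if $i$ is endless, and $\{1,3\}$ otherwise.

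If $i$ is endless, $f_z$ accepts both $[i]$ and $\theta^{-1}[i]$. For the other $i$ we have $f_z([i])=z(i)$. If such an $i$ has no successor, then $f_z(\theta^{-1}[i])$ does not depend on $z$. If it has successor $j$, then $f_z(\theta^{-1}[i])$ is $z(j)$ or $1-z(j)$, according to the sign of the literal. So by recursion on the length of the chain we can choose $z$ so that $f_z$ solves $\theta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have asked how much classical reasoning can be added to probabilistic consequence in the presence of a truth predicate, while keeping the Tarskian properties and substitution. For uniform truth nothing can be added: each preservation relation is already maximal, and no other exchange logic is. For naive truth, the continuum of maximal exchange logics shrinks to six. Supervaluationism and subvaluationism are the only logics on both lists. Every other preservation relation can be properly strengthened without losing naive truth, though not without losing uniform truth or some fair lottery.

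Several questions remain. We have not classified the maximal regular logics without exchange, where Corollary~\ref{cor:seven} gives only a necessary condition. Nor have we treated demands intermediate between our two, such as adding that $\neg\phi$ and $\neg\Tr{\phi}$ follow from each other. Finally, the reference systems of Theorem~\ref{thm:bounded} are enormous, and we do not know how many self-referential sentences it really takes to defeat every vote among $k$ models.

\end{document}
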